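# THE RECURRENCE COEFFICIENTS OF A SUM OF MEASURES OVER TWO DISJOINT INTERVALS: A SHARP THRESHOLD AT THE RATE $k^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad generated orthogonal polynomials over two disjoint intervals from those of each interval, and noticed that their recurrence coefficients settle into a pattern. We ask whether this must happen whenever the coefficients of the two separate measures converge. Suppose that their distances from the limits are bounded by a positive nonincreasing sequence $\epsilon_k$, and let $L=\limsup k^{1/2}\epsilon_k$. If $L=0$, the coefficients of the sum always approach the isospectral torus. If $0<L<\infty$ they need not, although the off-diagonal ones stay away from zero. If $L=\infty$, there is a single pair of measures whose sum reproduces, infinitely often and to any accuracy, every initial block of coefficients of every measure on the two intervals.

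## 1. Introduction

The Generalized Chebyshev Iteration of Saad [13] rests on a general scheme. One picks a weight on each of two intervals whose orthogonal polynomials are known, and deduces the recurrence coefficients $\alpha_n,\beta_n$ of the sum. The scheme was developed further by Fischer and Golub [7] and by Elhay, Golub and Kautsky [6]. For two Chebyshev weights, Saad reported that the output seems to converge cyclically, and he hoped to reuse old coefficients in place of new ones.

For those weights the explanation is known. By the work of Widom [16], the coefficients approach an almost periodic sequence, which belongs to a family called the isospectral torus. The same conclusion was obtained for all measures with almost everywhere positive density, by Damanik, Killip and Simon [3] in the periodic case and by Remling [12] in general.

These are hypotheses on the density, whereas the input of the scheme can be taken to be two sequences of recurrence coefficients. It is therefore natural to ask: *if both input sequences converge, must the output approach the torus?* We have not found this question in the literature. Remling's theorem gives a positive answer for square summable errors, since these force a positive density [8]. Beyond that, the density may vanish identically.

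We show that the answer is no in general, and we find the exact rate at which it changes. The heuristic reason is as follows. On each interval the polynomial of degree $n$ oscillates with a local frequency which varies from point to point. Its Chebyshev expansion is thus spread over about $n$ terms of size $n^{-1/2}$. Input errors of that size, with suitable phases, can all be focused on the single index $n$. This resembles dispersive blow-up for wave equations [2].

Section 2 fixes the notation and states the main theorem. Section 3 proves the positive statements, under a hypothesis which allows purely singular measures. Section 4 contains a dispersive estimate, and section 5 uses it to construct the counterexamples.

## 2. Recurrence coefficients over two intervals

### 2.1. Definitions and notation

Let $a<b<c<d$, $I_1=[a,b]$, $I_2=[c,d]$ and $E=I_1\cup I_2$. The interval $I_j$ has center $c_j$ and half width $d_j$. Measures are finite and positive, with compact infinite support. The orthonormal polynomials of $\mu$ satisfy

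$$\beta_{n+1}p_{n+1}=(x-\alpha_n)p_n-\beta_np_{n-1},$$

and $J$ is the associated Jacobi matrix. For a measure $\mu_j$ on $I_j$ put

$$e_k(\mu_j)=|\alpha_k(\mu_j)-c_j|+|\beta_k(\mu_j)-d_j/2|.$$

For Saad's weights, $e_k=0$ when $k\ge2$.

For a one-sided or two-sided Jacobi matrix define the Herglotz functions

$$M_n^+=\beta_n^2\,[(J_{\ge n}-z)^{-1}]_{nn},\qquad M_n^-=z-\alpha_{n-1}+\beta_{n-1}^2\,[(J_{\le n-2}-z)^{-1}]_{n-2,n-2},$$

where the subscripts on $J$ denote restrictions. On the real axis we use boundary values from above. The *isospectral torus* $\mathcal T$ consists of the two-sided matrices with positive $\beta_n$ and spectrum $E$ such that $M_0^+=-\overline{M_0^-}$ a.e. on $E$.

A *right limit* of $\mu$ is an entrywise limit of shifts of $J$ along a sequence $n\to\infty$. We say that $\mu$ *settles* if all its right limits belong to $\mathcal T$. A measure with support $E$ and asymptotically periodic coefficients settles, because a periodic matrix satisfies the condition above on its spectrum.

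Let $R(z)=(z-a)(z-b)(z-c)(z-d)$, with $\sqrt R\sim z^2$ at infinity, and let $R_0$ be the polynomial part of $\sqrt R$. We use the following facts from [12].

- A measure on $E$ with a.e. positive density settles.
- The set $\mathcal T$ is compact, so $\beta_n\ge\beta_*>0$ on it.
- On $\mathcal T$ one has $[(z-J)^{-1}]_{nn}=(z-\gamma)/\sqrt R$ for some $\gamma\in[b,c]$.

Multiplying the last identity by $\sqrt R$ and comparing coefficients of $z^{-1}$ shows that

$$D_n:=\beta_n^2+\beta_{n+1}^2+R_0(\alpha_n)\tag{2.1}$$

vanishes on $\mathcal T$. Hence $D_n\to0$ for every measure which settles.

### 2.2. The main result

**Theorem 2.1:** Let $\epsilon_k$ be positive and nonincreasing, and let $L=\limsup k^{1/2}\epsilon_k$. Call a pair of measures $\mu_j$ on $I_j$ admissible if $e_k(\mu_j)\le\epsilon_k$ for $j=1,2$ and $k\ge2$. Let $\alpha_n,\beta_n$ be the coefficients of $\mu_1+\mu_2$.

1. If $L=0$, the sum of every admissible pair settles.
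2. If $0<L<\infty$, then $\inf\beta_n>0$ for every admissible pair, but there is an admissible pair whose sum does not settle.
3. If $L=\infty$, there is an admissible pair with the following property. For every measure $\sigma$ on $E$ there is a sequence $n\to\infty$ along which
$$\beta_n\to0,\qquad \alpha_{n+k}\to\alpha_k(\sigma),\qquad \beta_{n+k+1}\to\beta_{k+1}(\sigma)\qquad(k\ge0).$$

### 2.3. Preliminary facts

For a measure $\mu$ with density $\mu'$ one has $M_n^-=\beta_np_n/p_{n-1}$. The Stieltjes transform of $p_{n-1}^2d\mu$ is $-1/(M_n^++M_n^-)$, so

$$\pi p_{n-1}^2\mu'=\frac{\operatorname{Im}M_n^+}{|M_n^++M_n^-|^2}\quad\text{a.e.}\tag{2.2}$$

For real $t$, the quadrature rule at the zeros of $\beta_np_n+tp_{n-1}$ is exact up to degree $2n-2$. Averaging in $t$ against the Poisson kernel at $\zeta$ gives the classical formula

$$\int|Q|^2d\mu=\frac1\pi\int_{\mathbb R}\frac{|Q|^2\operatorname{Im}\zeta}{p_{n-1}^2|\zeta+M_n^-|^2}\,dx\qquad(\deg Q<n,\ \operatorname{Im}\zeta>0).\tag{2.3}$$

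If Herglotz functions $H_n$ converge locally uniformly to $H\not\equiv0$, then on every bounded interval $\Delta$

$$\int_\Delta\log|H_n|\,dx\to\int_\Delta\log|H|\,dx.\tag{2.4}$$

Indeed $0\le\operatorname{Im}\log H_n\le\pi$, so the functions $(z+i)^{-1}\log H_n$ are bounded in $H^2$ and converge weakly.

**Lemma 2.2:** If $\mu$ is a measure on $[a,d]$ and $g$ is real and bounded, corresponding coefficients of $\mu$ and $e^g\mu$ differ by at most $(d-a)\|g\|_\infty$.

Proof: Consider $e^{ug}\mu$ for $0\le u\le1$, and let $g_{ik}$ be the matrix of multiplication by $g$ in its orthonormal basis. Differentiating the orthogonality relations in $u$ gives

$$\dot\alpha_n=\beta_{n+1}g_{n,n+1}-\beta_ng_{n,n-1},\qquad\dot\beta_n=\tfrac12\beta_n(g_{nn}-g_{n-1,n-1}).$$

Now use $|g_{ik}|\le\|g\|_\infty$ and $\beta_n\le(d-a)/2$. Q.E.D.

## 3. Rates which are sufficient

**Theorem 3.1:** Suppose that $e_k(\mu_j)\to0$ for $j=1,2$, and set

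$$\Lambda=\limsup_{n\to\infty}\sum_{k=n}^{2n}\big(e_k(\mu_1)^2+e_k(\mu_2)^2\big).$$

If $\Lambda<\infty$, then $\inf_n\beta_n(\mu_1+\mu_2)>0$. If $\Lambda=0$, then $\mu_1+\mu_2$ settles.

An admissible pair has $\Lambda\le2L^2$, so this contains the positive statements of Theorem 2.1. The condition $\Lambda=0$ also holds for the purely singular measures obtained from very sparse Verblunsky coefficients which tend to zero but are not square summable [14, §12.5].

The proof compares measures having the same moments, as in the proof of Rakhmanov's theorem in [9]. Here the measure changes with $n$, and the test polynomial is chosen to cancel the effect of its first $\delta n$ coefficients.

Proof: Let $\mu=\mu_1+\mu_2$. Take a sequence $n\to\infty$ along which the shifts of $J$ converge, and let $M^\pm$ be the functions $M_0^\pm$ of the limit. We work on $I_1$, the argument on $I_2$ being the same. Fix closed intervals $\Delta\subset\operatorname{int}\Delta^*$ and $\Delta^*\subset\operatorname{int}I_1$, and a point $x_0\in\Delta$. Write $\langle\cdot\rangle$ for the mean over $\Delta$.

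*Step 1: truncation.* Let $\tilde\mu_1$ have the same mass as $\mu_1$, the same coefficients up to index $2n$, and the constant coefficients $c_1,d_1/2$ afterwards. Then $\tilde\mu=\tilde\mu_1+\mu_2$ has uniformly bounded support and the same moments as $\mu$ up to order $4n$. From now on $M_n^\pm$ refers to $\tilde\mu$. We still have $M_n^\pm\to M^\pm$.

Let $k=\lfloor\delta n\rfloor$, where $\delta<1/4$ will be chosen in step 2. Denote by $q_k$ and $N_k^\pm$ the polynomials and Herglotz functions of $\tilde\mu_1$. Since $e_k\to0$, we have $N_k^\pm\to N^\pm$, where on $I_1$

$$N^+=-\overline{N^-}=\tfrac12\Big(c_1-x+i\sqrt{d_1^2-(x-c_1)^2}\Big).$$

Let $y$ be the ratio of the normalized densities $\operatorname{Im}N_k^+/\beta_k(\mu_1)^2$ and $\operatorname{Im}N^+/(d_1/2)^2$. Let $\nu_0$ be the semicircle probability measure on $I_1$. Then $\int y\,d\nu_0\le1$, and the $P_2$ sum rule of Killip and Simon [8, (1.23)] gives

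$$-\int\log y\,d\nu_0\le C\sum_{i=k}^{2n}e_i(\mu_1)^2.$$

The same bound therefore holds for the integral of $\varphi=y-1-\log y\ge0$. Since $|\log y|\le C(\varphi+\sqrt\varphi)$, we obtain

$$\liminf\,\langle\log\operatorname{Im}N_k^+\rangle\ge\langle\log\operatorname{Im}N^+\rangle-\mathcal E,\qquad\mathcal E=C_{\Delta,\delta}(\Lambda+\sqrt\Lambda).\tag{3.1}$$

*Step 2: a test polynomial.* Put $\zeta_0=N^+(x_0)$ and $U=\beta_k(\mu_1)q_k+\zeta_0q_{k-1}$. Let $\kappa$ be the arcsine density of $I_1$. Convergence of the coefficients implies the weak limits [10]

$$q_k^2\,d\mu_1\to\kappa\,dx,\qquad\beta_k(\mu_1)q_kq_{k-1}\,d\mu_1\to\tfrac12(x-c_1)\kappa\,dx.$$

Hence $|U|^2d\mu_1\to u_1dx$, where

$$u_1=\big(d_1^2/4+(x-c_1)\operatorname{Re}\zeta_0+|\zeta_0|^2\big)\kappa.$$

By (2.2), on $\Delta$,

$$|U|^2\tilde\mu'=\frac{|\zeta_0+N_k^-|^2\operatorname{Im}N_k^+}{\pi|N_k^++N_k^-|^2}.$$

So (2.4) and (3.1) give

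$$\liminf\,\langle\log(|U|^2\tilde\mu')\rangle\ge\langle\log u_2\rangle-\mathcal E,\qquad u_2=\frac{|\zeta_0+N^-|^2}{4\pi\operatorname{Im}N^+}.\tag{3.2}$$

The functions $u_1,u_2$ are continuous near $x_0$, and both equal $\pi^{-1}\operatorname{Im}\zeta_0$ at $x_0$.

Choose a polynomial $g$ with $0\le g\le1$ on $[a,d]$, $g\ge3/4$ on $\Delta$, and $g\le1/4$ on $[a,d]\setminus\Delta^*$. With $l=\lfloor n/(2\deg g)\rfloor$ put

$$h_n=\sum_{i\ge l/2}\binom li g^i(1-g)^{l-i}.$$

Then $\deg h_n\le n/2$, $0\le h_n\le1$ on $[a,d]$, and $h_n\to1$ uniformly on $\Delta$. Moreover $h_n\le e^{-l/8}$ on $[a,d]\setminus\Delta^*$. The recurrence gives $|U|\le C^k$ on $[a,d]$. For $\delta$ small enough, $Q=h_nU$ therefore satisfies $\deg Q<n$ and

$$\limsup\int|Q|^2d\tilde\mu=\limsup\int|Q|^2d\mu\le\int_{\Delta^*}u_1\,dx.\tag{3.3}$$

*Step 3: Jensen's inequality.* Apply (2.3) to $\tilde\mu$, keep only the integral over $\Delta$, and use (2.2):

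$$\int|Q|^2d\tilde\mu\ge\int_\Delta|Q|^2\tilde\mu'\,\frac{\operatorname{Im}\zeta\,|M_n^++M_n^-|^2}{|\zeta+M_n^-|^2\operatorname{Im}M_n^+}\,dx.$$

Let $\nu$ be the measure representing $M^+$. Its mass is $\lim\beta_n^2$. By Jensen's inequality and weak convergence,

$$\limsup\,\langle\log\operatorname{Im}M_n^+\rangle\le\log(\pi\nu(\Delta)/|\Delta|).$$

Applying Jensen's inequality to the preceding integral as well, and using (2.4), (3.2) and (3.3), we get

$$\log\frac{\pi\nu(\Delta)}{|\Delta|}\ge\Big\langle\log\frac{\operatorname{Im}\zeta\,|M^++M^-|^2}{|\zeta+M^-|^2}\Big\rangle+\langle\log u_2\rangle-\log\frac{\int_{\Delta^*}u_1}{|\Delta|}-\mathcal E.\tag{3.4}$$

*Step 4: conclusion.* If $\Lambda<\infty$ the right side is finite, so $\nu\ne0$ and $\lim\beta_n>0$. The sequence was arbitrary, which proves the first assertion.

If $\Lambda=0$, then $\mathcal E=0$. Shrink $\Delta^*$ to $\Delta$, and then $\Delta$ to $x_0$. The terms in $u_1$ and $u_2$ cancel in the limit. By Lebesgue's differentiation theorem, for almost every $x_0$,

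$$\frac{\operatorname{Im}M^+(x_0)}{|M^+(x_0)+M^-(x_0)|^2}\ge\frac{\operatorname{Im}\zeta}{|\zeta+M^-(x_0)|^2}.$$

This holds for all rational $\zeta$ in the upper half plane, and hence for all $\zeta$ there. The left side is finite a.e., so $\operatorname{Im}M^-(x_0)>0$. The right side then has its only maximum at $\zeta=-\overline{M^-(x_0)}$. Thus $M^+=-\overline{M^-}$, with positive imaginary part, a.e. on $E$.

It follows that the spectrum of the right limit contains $E$. It is also contained in $E$, since right limits have their spectrum in the essential spectrum of $J$. Q.E.D.

## 4. A dispersive estimate for Schur parameters

Let $f$ be analytic in the unit disk with $\|f\|_\infty<1$. Its Schur parameters $v_k$ are defined by

$$f_0=f,\qquad v_k=f_k(0),\qquad zf_{k+1}=\frac{f_k-v_k}{1-\bar v_kf_k}.$$

In this section, integrals are taken over the circle $\mathbb T$ with normalized measure. The projections on nonnegative and negative frequencies are $P_+$ and $P_-$.

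The next estimate belongs to the nonlinear stationary phase method of Deift and Zhou [4], which Do [5] extended to general phases. The outer function in the proof is the scalar factor of that method, and the quadratic form is that of the Faddeev–Marchenko space [15]. We need a constant proportional to the amplitude and independent of its derivatives, so we give a direct proof.

**Proposition 4.1:** Let $S\subset\mathbb T$ be a finite union of disjoint closed arcs. Let $\phi$ be real and smooth on $S$, with $\phi'>0$ and $\phi''\neq0$, and let $t_0<1$. There is a constant $C_*=C_*(S,\phi,t_0)$ with the following property. Suppose that the functions $r_n$ are supported in the interior of $S$, are bounded in $C^2$, and satisfy $|r_n|\le t\le t_0$. Then $f=P_+(r_ne^{in\phi})$ satisfies

$$\|f-r_ne^{in\phi}\|_\infty=O(1/n),\qquad\sup_k|v_k|\le C_*t\,n^{-1/2}+O(n^{-3/4}).$$

Proof: Constants $C$ depend only on $S,\phi,t_0$. Constants $C'$ may also depend on the $C^2$ bound. Two integrations by parts bound the Fourier coefficient of $r_ne^{in\phi}$ at $-j<0$ by $C'(n+j)^{-2}$. This proves the first assertion. We may thus assume $\|f\|_\infty\le t_1=(1+t_0)/2$.

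*Step 1: a variational bound.* Fix $k$ and put $F=z^{-k}f$. On $L^2\oplus L^2$ define

$$[X,Y]=\langle\mathcal MX,Y\rangle,\qquad\mathcal M=\begin{pmatrix}1&\bar F\\F&1\end{pmatrix}\ge1-t_1.$$

Let $V=zH^2\oplus\overline{zH^2}$. The conjugation $(X_1,X_2)^\sharp=(\bar X_2,\bar X_1)$ preserves $V$ and commutes with $\mathcal M$.

Iterating the Schur algorithm gives, on $\mathbb T$ (see [14, §1.3]),

$$f=\frac{A+z^k\bar Bf_k}{N},\qquad N=B+z^k\bar Af_k=\prod_{i<k}(1+\bar v_izf_{i+1}).$$

Here $A$ and $B$ are the Wall polynomials. They satisfy $\deg A<k$, $B(0)=1$ and

$$|B|^2-|A|^2=\lambda:=\prod_{i<k}(1-|v_i|^2).$$

By Szegő's theorem in Boyd's form [14, §2.7], $\lambda\ge\exp\int\log(1-|f|^2)\ge1-t_1^2$.

The vector $X^0=(B,-z^{-k}A)$ belongs to $(1,0)+V$, and direct multiplication gives

$$\mathcal MX^0=(\lambda/\bar N,\ \lambda f_k/N).$$

Hence $X^0$ and $X^{0\sharp}$ are orthogonal to $V$ in the form $[\cdot,\cdot]$, and $[X^0,X^{0\sharp}]=\lambda v_k$.

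Now let $X\in(\xi,0)+V$ with $\xi\ge1$, and write $X=\xi X^0+Y$ with $Y\in V$. Then

$$[X,X^\sharp]=\xi^2\lambda v_k+[Y,Y^\sharp],\qquad[Y,Y]=[X,Y]\le\|P_V\mathcal MX\|\,\|Y\|,$$

where $P_V$ is the ordinary orthogonal projection on $V$. Consequently

$$|v_k|\le C\big(|[X,X^\sharp]|+\|P_V\mathcal MX\|^2\big).\tag{4.1}$$

Our vector $X$ will be bounded in norm. At the cost of an error $C'/n$ in (4.1), we may therefore replace $F$ by $r_ne^{i\psi}$, where $\psi=n\phi-k\theta$. We do so from now on.

*Step 2: a trial vector.* Let $1_-$ be the indicator of $\{\theta\in S:\psi'<0\}$, and let $1_+=1-1_-$. Let $\mathcal D$ be the outer function with $|\mathcal D|^{-2}=1-1_-|r_n|^2$ and $\mathcal D(0)>0$. Then $\mathcal D(0)\ge1$. Put

$$E_1=P_+(1_-F\mathcal D),\qquad E_2=P_-(1_+F\mathcal D),\qquad X=(\mathcal D,\ E_1-1_-F\mathcal D).$$

The second component $X_2$ lies in $\overline{zH^2}$, and

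$$\mathcal MX=(1/\bar{\mathcal D}+\bar FE_1,\ 1_+F\mathcal D+E_1).$$

Hence $\|P_V\mathcal MX\|^2\le\|E_1\|^2+\|E_2\|^2$. Using $\int X_2/\bar{\mathcal D}=0$ twice, we find

$$[X,X^\sharp]=\int\bar FE_1^2+\int1_+F\mathcal D^2+\int E_1/\bar{\mathcal D}=\int\bar FE_1^2+\int F\mathcal D/\bar{\mathcal D}.$$

Therefore

$$|v_k|\le C\Big(\Big|\int F\mathcal D/\bar{\mathcal D}\Big|+\|E_1\|^2+\|E_2\|^2\Big)+C'/n.\tag{4.2}$$

*Step 3: oscillatory integrals.* The function $\psi'$ has at most one zero $\theta_i$ in each arc of $S$. The function $\log|\mathcal D|$ is a sum of sawtooth functions, with jumps at most $C$ at the $\theta_i$, and of a function with Lipschitz constant $C'$. The conjugate of a sawtooth is a multiple of $\log|2\sin((\theta-\theta_i)/2)|$, and conjugation is bounded on $L^2$. Also $y:=|\psi'|\le Cn|\theta-\theta_i|$ on $S$. So both amplitudes $g=r_n\mathcal D$ and $g=r_n\mathcal D/\bar{\mathcal D}$ satisfy, on $S$ away from the $\theta_i$,

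$$|g|\le Ct,\qquad|g'|\le Ctn/y+G,\qquad\|G\|_2\le C'.$$

The set where $y<\sqrt n$ has measure at most $Cn^{-1/2}$. It contributes at most $Ctn^{-1/2}$ to (4.2). The rest of $S$ consists of boundedly many arcs $\Gamma$, on which $y$ is monotone and $|y'|\ge n/C$.

The integral in (4.2) and the Fourier coefficients of $E_1$ and $E_2$ lead to integrals $\int_\Gamma ge^{i(\psi-j\theta)}$ in which $|\psi'-j|=y+|j|$. One integration by parts bounds such an integral by

$$\frac{Ct}{\sqrt n+|j|}+Ct\int_{\sqrt n}^\infty\frac{dy}{y(y+|j|)}+\int_\Gamma\frac{G}{y+|j|}.$$

By the Schwarz inequality this is at most

$$Ct\,\frac{\log(2+|j|/\sqrt n)}{\sqrt n+|j|}+C'\min\Big\{\frac1{n^{1/2}(\sqrt n+|j|)^{1/2}},\ \frac1{|j|}\Big\}.$$

For $j=0$ the bound is at most $Ctn^{-1/2}+C'n^{-3/4}$. The sum of its squares over all $j$ is at most $Ct^2n^{-1/2}+C'n^{-1}\log n$. Substitution in (4.2) completes the proof. Q.E.D.

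## 5. Rates which are not sufficient

### 5.1. Explicit polynomials

We first recall, with proof, a construction going back to Akhiezer [1]; see also [11]. Let $\Omega=\overline{\mathbb C}\setminus E$. Call a function *symmetric* if $F(\bar z)=\overline{F(z)}$.

Let $\rho$ be a real polynomial of degree $q$, negative on $I_1$ and positive on $I_2$, with zeros $\xi_1,\dots,\xi_q$. Put

$$w=\frac1{\pi|\rho|\sqrt{|R|}}\quad\text{on }E.$$

On the upper side of $E$ this equals $i/(\pi\rho\sqrt R)$. Suppose that $F$ is symmetric, and that $F/\rho$ is analytic in $\mathbb C\setminus E$ and continuous up to both sides of $E$. Contour integration gives

$$\int_E(\operatorname{Re}F)\,w\,dx=\text{coefficient of }z^{-1}\text{ in }\frac F{\rho\sqrt R}\text{ at }\infty.\tag{5.1}$$

Let $\omega(\xi)$ be the harmonic measure of $I_1$ at $\xi$, so that $\omega(b)=1$ and $\omega(c)=0$. Let $B_\xi$ be the multivalued analytic function on $\Omega$ for which $-\log|B_\xi|$ is the Green function with pole $\xi$, and set $B_b=B_c=1$. For $\xi\in\Omega$, its argument changes by $-2\pi\omega(\xi)$ around $I_1$.

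Call $n>q+1$ *good* if there is $\gamma=\gamma_n\in[b,c]$ such that

$$(2n-q-1)\,\omega(\infty)+\sum_i\omega(\xi_i)+\omega(\gamma)\in2\mathbb Z.\tag{5.2}$$

This asks that an orbit of the rotation of $\mathbb R/2\mathbb Z$ by $2\omega(\infty)$ lie in a fixed closed half circle. Since $0<\omega(\infty)<1$, the good integers have bounded gaps.

For good $n$ define

$$\Theta=B_\infty^{2n-q-1}B_\gamma\prod_iB_{\xi_i},\qquad\Psi^2=\frac{\rho(z)(z-\gamma)}{\Theta}.$$

By (5.2), $\Theta$ is single valued. The function $\Psi^2$ has no zeros or poles in $\mathbb C\setminus E$, and its winding numbers around $I_1$ and around $\infty$ are even. So $\Psi$ is single valued too. Fix the unimodular constant in $\Theta$ so that $\Psi\sim\Gamma_nz^n$ with $\Gamma_n>0$. Both functions are then symmetric, and

$$\frac{\Theta}{\rho\sqrt R}\sim\Gamma_n^{-2}z^{-2n-1}\qquad(z\to\infty).\tag{5.3}$$

On $E$ we have $|\Theta|=1$ and $|\Psi|^2=\rho(x)(x-\gamma)$, whence $\Theta\Psi=\bar\Psi$. Thus $(\Psi+\Theta\Psi)/\sqrt2$ has the same real values on both sides of $E$. It is therefore a polynomial, with leading term $\Gamma_nz^n/\sqrt2$.

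Apply (5.1) with $F=Q\Theta\Psi$, where $Q$ is real of degree at most $n$. By (5.3), this polynomial is the orthonormal polynomial $p_n$ of $w$. Since $p_n=\sqrt2\operatorname{Re}\Psi$ on $E$,

$$p_n^2w=(1+\operatorname{Re}\Theta)\,\kappa_\gamma,\qquad\kappa_\gamma=\frac{|x-\gamma|}{\pi\sqrt{|R|}}.\tag{5.4}$$

Parametrize the two sides of $I_j$ by $z=c_j+\frac12d_j(\zeta_j+\zeta_j^{-1})$ with $\zeta_j=e^{i\theta}$, where $|\zeta_j|<1$ off $I_j$. On $I_j$ we have $B_\infty=e^{i\phi_j(\theta)}$. If $x_*\in(b,c)$ is the critical point of the Green function, then

$$\phi_1'=\frac{x_*-x}{\sqrt{(c-x)(d-x)}},\qquad\phi_2'=\frac{x-x_*}{\sqrt{(x-a)(x-b)}}.$$

These functions are positive, analytic and not constant. So $\phi_j''$ vanishes at finitely many angles, among them $0$ and $\pi$. Let $Z\subset E$ be the finite set of corresponding points.

By the reflection principle, $\Theta e^{-2in\phi_j}$ and its derivatives are bounded uniformly in $n$ on compact sets away from the endpoints. In particular $\Theta$ and $\Theta^2$ tend weakly to zero on $E$.

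Finally, for $\eta>0$ put

$$s=\Big(1+\eta\sum_j\ \sum_{\phi_j''(\theta)=0}\frac{e^{i\theta}+\zeta_j}{e^{i\theta}-\zeta_j}\Big)^{-1}.$$

The double sum has positive real part. So $s$ is symmetric and analytic in $\Omega$, continuous up to both sides of $E$, and bounded by 1, with $s(\infty)>0$. It vanishes on $Z$. Off $Z$ it is smooth and tends to 1 as $\eta\to0$.

### 5.2. Two modifications of the weight

For symmetric $r$ with $\sup_E|r|<1$, set

$$W_r=\frac{1-|r|^2}{|1-r\Theta|^2}=1+2\operatorname{Re}\sum_{l\ge1}(r\Theta)^l\quad\text{on }E.$$

**Lemma 5.1:** Let $r=ts$ with $0<t<1$, and let $n$ be good. Passing from $w$ to $W_rw$ leaves $\alpha_k,\beta_k$ unchanged for $k<n$ and multiplies $\beta_n^2$ by $1+ts(\infty)$.

Proof: By (5.1) and (5.3), the moments up to order $2n-1$ are unchanged. In $\int p_n^2(W_r-1)w$ only the term $l=1$ contributes, and it equals $r(\infty)$. Q.E.D.

For a probability measure $\sigma$ on $E$ and an integer $m\ge1$, consider the condition

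$$\beta_n<\frac1m,\qquad\Big|(J^i)_{nn}-\int x^id\sigma\Big|<\frac1m\quad(1\le i\le m).\tag{5.5}$$

**Lemma 5.2:** Let $\sigma$, $m$ and an infinite set $\mathcal N$ of good integers be given. There is a function $r=-s(1-\tau h)$, with $h$ a real polynomial and $\sup_E|r|<1$, such that $W_rw$ satisfies (5.5) for infinitely many $n\in\mathcal N$.

Proof: Pass to a subsequence on which $\gamma_n\to\gamma_*$. Choose a polynomial $h$, with $0<h\le H$ on $E$, such that $h\kappa_{\gamma_*}$ is a probability density whose first $m$ moments are within $1/(2m)$ of those of $\sigma$. Let $0<\tau\le1/(4H)$. Then $\sup_E|r|<1$.

Write $\|\cdot\|$ and $\|\cdot\|_W$ for the norms of $L^2(w)$ and $L^2(W_rw)$. For large $n$, (5.1) and (5.3) show that the terms $l\ge2$ of $W_r$ annihilate all polynomials of degree at most $2n+m$. The term $\operatorname{Re}(s\Theta)$ annihilates those of degree at most $2n-1$. Hence, for real polynomials with $\deg Q_1<n$ and $\deg Q_2\le n$,

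$$\Big|\int Q_1Q_2(W_r-1)w\Big|=\Big|2\tau\int Q_1Q_2\,h\operatorname{Re}(s\Theta)\,w\Big|\le2\tau H\|Q_1\|\,\|Q_2\|.\tag{5.6}$$

In particular $\|Q_1\|_W^2\ge\frac12\|Q_1\|^2$. It follows that the projection of $p_n$ in $L^2(W_rw)$ on the polynomials of lower degree has norm at most $3\tau H$.

For $0\le i\le m$, (5.4) gives

$$\int x^ip_n^2W_rw=\int x^i(1+\operatorname{Re}\Theta)(1+2\operatorname{Re}(r\Theta))\kappa_{\gamma_n}\longrightarrow\int x^i(1+\operatorname{Re}r)\kappa_{\gamma_*}.$$

As $\eta\to0$, this limit tends to $\tau\int x^ih\kappa_{\gamma_*}$. So for $\eta$ small and then $n$ large, we have $\tau/2\le\|p_n\|_W^2\le2\tau$. Moreover the first $m$ moments of $p_n^2W_rw/\|p_n\|_W^2$ are as close as we wish to those of $h\kappa_{\gamma_*}$.

The new orthonormal polynomial of degree $n$ differs from $p_n/\|p_n\|_W$ by $O(H\sqrt\tau)$ in $\|\cdot\|_W$. The new entries $(J^i)_{nn}$ therefore differ from the moments above by $O(H\sqrt\tau)$, with a constant depending only on $m$ and $E$.

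Finally, $\beta_n$ is the ratio of the minimal norms of monic polynomials of degrees $n$ and $n-1$. Its new value is thus at most $\sqrt2\,\beta_n(w)\|p_n\|_W\le(d-a)\sqrt\tau$. Choosing $\tau$ small, then $\eta$ small, then $n$ large proves the lemma. Q.E.D.

### 5.3. The effect on each interval

Under $x=c_j+d_j\cos\theta$, a measure of given mass on $I_j$ corresponds to an even probability measure on $\mathbb T$. This in turn corresponds to a sequence of real Verblunsky coefficients $v_i$, which are the parameters of its Schur function. The zero sequence gives the Chebyshev weight. The moments up to order $i$ depend only on $v_0,\dots,v_{i-1}$. The Geronimus relations [14, §13.1] imply

$$e_k(\mu_j)\le C_E\max_{2k-3\le i\le2k}|v_i|\qquad(k\ge2).\tag{5.7}$$

Suppose that both measures have $v_i=0$ for $i\ge K$. Their weights on $\mathbb T$ are then $|\varphi_K|^{-2}$, where $\varphi_K$ is the respective orthonormal polynomial. The density $w_0$ of the sum is a positive continuous function divided by $\sqrt{|R|}$. By the Weierstrass theorem, $\rho$ can be chosen to make $\|\log(w_0/w)\|_\infty$ as small as we wish.

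**Lemma 5.3:** Let $r$ be as in Lemma 5.1 or Lemma 5.2, with $|r|\le t\le t_0<1$ on $E$. Let $\chi$ be a smooth function on $E$ which vanishes near $Z$, with $0\le\chi\le1$. For large good $n$, the coefficients $v_i$, $i\ge K$, of the two measures can be redefined so that

$$\sup_{i\ge K}|v_i|\le(C_*t+o(1))\,n^{-1/2},$$

where $C_*$ depends only on $E,\chi,t_0$, and so that the new sum has a density $\hat w$ with

$$\Big\|\log\frac{\hat w}{W_rw}\Big\|_\infty\le\Big\|\log\frac{w_0}w\Big\|_\infty+\frac{4\|(1-\chi)r\|_\infty}{1-t}+o(1).\tag{5.8}$$

Proof: On the circle belonging to $I_j$ put $\mathcal B=\zeta\varphi_K/\varphi_K^*$, where $\varphi_K^*$ is the reversed polynomial. This function is smooth and unimodular. The function $\chi r\Theta\bar{\mathcal B}$ satisfies the hypotheses of Proposition 4.1, with phase $2\phi_j$ and a set $S$ depending only on $\chi$ and $E$.

Let $f=P_+(\chi r\Theta\bar{\mathcal B})$. By symmetry its Taylor coefficients are real. Take its Schur parameters as $v_K,v_{K+1},\dots$. Proposition 4.1 gives the first bound.

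By Khrushchev's formula [14, §9.2], the new measure on $\mathbb T$ has the weight

$$\frac1{|\varphi_K|^2}\cdot\frac{1-|f|^2}{|1-\mathcal Bf|^2}.$$

Since $\mathcal Bf=\chi r\Theta+O(1/n)$, we get $\hat w=w_0W_{\chi r}(1+O(1/n))$. The gradient of $\log\big((1-|y|^2)/|1-y|^2\big)$ is at most $4/(1-|y|)$ in the unit disk. This gives (5.8). Q.E.D.

### 5.4. Proof of the negative statements in Theorem 2.1

Put $\epsilon_i'=\min\{1/2,\ \epsilon_{i+1}/C_E\}$ and $L'=L/C_E$. By (5.7), a pair with $|v_i|\le\epsilon_i'$ for all $i$ is admissible.

For any $\rho$ there is an infinite set $\mathcal N$ of good integers on which

$$\liminf\sqrt n\,\epsilon'_{4n}\ge L'/2.\tag{5.9}$$

To see this, take integers $N$ with $\sqrt N\epsilon_N'\to L'$, and for each of them the largest good $n\le N/4$.

We construct the pair in stages, starting from two Chebyshev weights and $K=0$. At each stage we choose $\rho$, $r$, $\chi$ and a large $n\in\mathcal N$, and apply Lemma 5.3. We keep the new $v_i$ for $K\le i\le4n$, set the later ones to zero, and replace $K$ by $4n+1$.

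By (5.9), the inequalities $|v_i|\le\epsilon_i'$ are preserved if $C_*t<L'/2$ and $n$ is large. The moments up to order $4n$ are not altered by the truncation or by later stages. The final sum thus has the same coefficients of index less than $2n$ as $\hat w$.

*The case $0<L<\infty$.* Fix $s$ by taking $\eta=1$. Put $\vartheta=s(\infty)\beta_*^2$, and let $r=ts$ with $t\le t_0=1/2$. The weight $w$ settles, so (2.1) and Lemma 5.1 give

$$D_{n-1}(W_rw)\ge t\vartheta-o(1).$$

By Lemma 2.2 and (5.8), with a constant $C$ depending only on $E$,

$$D_{n-1}(\hat w)\ge t\vartheta-Ct\|(1-\chi)s\|_\infty-C\|\log(w_0/w)\|_\infty-o(1).$$

Since $s$ vanishes on $Z$, we can fix $\chi$ with $C\|(1-\chi)s\|_\infty\le\vartheta/4$. This fixes $C_*$, and we then fix $t$ with $C_*t<L'/2$. These choices are the same at all stages.

At each stage choose $\rho$ with $C\|\log(w_0/w)\|_\infty\le t\vartheta/4$, and then $n$ large. The final sum has $D_{n-1}\ge t\vartheta/3$ for infinitely many $n$. Hence it does not settle.

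*The case $L=\infty$.* Now $C_*t<L'/2$ is no restriction. Assign to the stages all pairs $(\sigma,m)$, where $\sigma$ runs through a countable weakly dense set of probability measures on $E$.

The quantities in (5.5) are Lipschitz functions of the coefficients of index at most $n+m$, with constants depending only on $m$ and $E$. By Lemma 2.2 there is therefore a tolerance $\delta=\delta(m,E)>0$ with the following property. If $W_rw$ satisfies (5.5) with $2m$ in place of $m$, and the left side of (5.8) is less than $\delta$, then $\hat w$ satisfies (5.5).

Choose $\rho$ so that the first term on the right of (5.8) is less than $\delta/3$. Choose $r$ by Lemma 5.2, applied with $2m$. Choose $\chi$ so that the second term is less than $\delta/3$. Finally take $n>m$ large among the integers supplied by Lemma 5.2. The final sum then satisfies (5.5) at this $n$.

Let $\sigma$ now be any measure on $E$, normalized to have mass one. A diagonal choice gives a sequence $n\to\infty$ along which $\beta_n\to0$ and $(J^i)_{nn}\to\int x^id\sigma$ for every $i$. The moments of $J_{\ge n}$ differ from $(J^i)_{nn}$ by $O(\beta_n)$, so they too converge to those of $\sigma$. As $\sigma$ has infinite support, each recurrence coefficient is a continuous function of finitely many moments near those of $\sigma$. This proves statement 3. Q.E.D.

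## 6. Conclusion

Convergence of the recurrence coefficients on each interval does not justify reusing old coefficients of the sum. Among monotone error bounds:

- The rate $o(k^{-1/2})$ is exactly what guarantees approach to the torus.
- The rate $O(k^{-1/2})$ is exactly what keeps the divisor $\beta_n$ of the recurrence away from zero.
- Under any weaker bound, every block of coefficients that can occur on the two intervals may be approached infinitely often.

By Remling's theorem, our counterexamples cannot have an almost everywhere positive density. The mechanism is nevertheless present for smooth weights. The first stage of section 5.4, with $r=ts$, turns Saad's weights into Chebyshev weights divided by positive polynomials. It changes the input coefficients by $O(tn^{-1/2})$ and moves an output coefficient of index $n-1$ or $n$ by an amount of order $t$.

The negative statements have been proved for two intervals only. The theorem also concerns classes of pairs defined by an error bound, and it remains open to characterize the individual pairs whose sum settles.

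## REFERENCES

[1] N.I. Akhiezer. Orthogonal polynomials on several intervals. Soviet Math. Dokl. 1:989-992, 1960.

[2] J.L. Bona, J.-C. Saut. Dispersive blowup of solutions of generalized Korteweg-de Vries equations. J. Differential Equations 103:3-57, 1993.

[3] D. Damanik, R. Killip, B. Simon. Perturbations of orthogonal polynomials with periodic recursion coefficients. Ann. of Math. 171:1931-2010, 2010.

[4] P. Deift, X. Zhou. Long-time asymptotics for solutions of the NLS equation with initial data in a weighted Sobolev space. Comm. Pure Appl. Math. 56:1029-1077, 2003.

[5] Y. Do. A nonlinear stationary phase method for oscillatory Riemann-Hilbert problems. Int. Math. Res. Not., 2011.

[6] S. Elhay, G.H. Golub, J. Kautsky. Jacobi matrices for sums of weight functions. BIT 32:143-166, 1992.

[7] B. Fischer, G.H. Golub. On generating polynomials which are orthogonal over several intervals. Math. Comp. 56:711-730, 1991.

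[8] R. Killip, B. Simon. Sum rules for Jacobi matrices and their applications to spectral theory. Ann. of Math. 158:253-321, 2003.

[9] A. Máté, P. Nevai, V. Totik. Asymptotics for the ratio of leading coefficients of orthonormal polynomials on the unit circle. Constr. Approx. 1:63-69, 1985.

[10] P. Nevai. Orthogonal Polynomials. Mem. Amer. Math. Soc. 213, 1979.

[11] F. Peherstorfer. On Bernstein-Szegő orthogonal polynomials on several intervals. SIAM J. Math. Anal. 21:461-482, 1990.

[12] C. Remling. The absolutely continuous spectrum of Jacobi matrices. Ann. of Math. 174:125-171, 2011.

[13] Y. Saad. Iterative solution of indefinite symmetric systems by methods using orthogonal polynomials over two disjoint intervals. Technical Report 212, Yale University, 1981.

[14] B. Simon. Orthogonal Polynomials on the Unit Circle, Parts 1 and 2. Amer. Math. Soc., Providence, 2005.

[15] A. Volberg, P. Yuditskii. On the inverse scattering problem for Jacobi matrices with the spectrum on an interval, a finite system of intervals or a Cantor set of positive length. Comm. Math. Phys. 226:567-605, 2002.

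[16] H. Widom. Extremal polynomials associated with a system of curves in the complex plane. Adv. Math. 3:127-232, 1969.
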